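\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\K}{\mathcal K^+}
\newcommand{\B}{\mathcal B}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\begin{center}
{\Large\bf On the Global Invertibility of a Quadratic Map\\[3pt] with Stably Convex Image}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether convexity of the image of a quadratic map $f$ singles out one of the many solutions of $f(x)=y$. We prove that it does for every definite map $f:\R^n\to\R^n$, $n\ge3$, whose image remains convex under small perturbations of the coefficients. Such a map has exactly one continuous right inverse on its image, and this inverse is analytic in the interior. The distinguished solution dominates all others with respect to a cone determined by $f$, and Newton's method with line search converges to it from every point of the branch. The known theorems of this kind, such as the existence of the high-voltage solution of the DC Power Flow equations, assume a sign pattern or an order structure. We assume none. We also prove an analogous statement for the joint numerical range. Examples show that the conclusion can fail for images which are convex but not stably so, and for the convex compact parts of the image below the lowest flat edge.
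\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
\label{intro}

Consider a system of $n$ real quadratic equations in $n$ unknowns, $f(x)=y$, where
\begin{equation}
f_i(x)=x^TA_ix-2v_i^Tx+f_i^0\ ,\qquad i=1,\dots,n\ ,
\end{equation}
the matrices $A_i$ are symmetric and $v_i\in\R^n$. For $c\in\R^n$ we write $c\cdot A=\sum c_iA_i$ and $c\cdot v=\sum c_iv_i$. We always assume that $f$ is \emph{definite}, i.e.\ $A_+=c_+\cdot A\succ0$ for some $c_+$. The system is solvable when $y$ belongs to the image $\F=f(\R^n)$.

Dymarsky \cite{D} proved that $\F$ is convex if it has no ``flat edges''. This means that the set $C_-$ of unit vectors $c$ for which $c\cdot A$ is positive semi-definite and singular, while $(c\cdot A)x=c\cdot v$ is solvable, is empty. His argument is topological. It shows that a solution exists, but does not prefer one solution to another. There can be as many as $2^n$ isolated solutions, and they appear and disappear in pairs as $y$ moves inside $\F$. It is therefore natural to ask whether one of them survives, so that it can be followed continuously over the whole of $\F$.

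Positive answers are known when the equations are monotone with respect to an order given in advance. For DC power networks, the main application in \cite{D}, Jeeninga, De Persis and van der Schaft \cite{JDS} used M-matrices to put the feasible power demands in one-to-one correspondence with the high-voltage solutions. They obtained convexity as a consequence. Of a similar nature are the minimal solution of a quadratic vector equation with non-negative coefficients \cite{Poloni}, the stabilizing solution of the Riccati equation \cite{Kleinman}, and its extension to concave maps of ordered spaces \cite{DH}. The general convexity results \cite{GJK,Sheriff,Dball,D,DGVP} need no order, but they do not produce a branch of solutions. We show that the branch, together with a substitute for the order, can be recovered from convexity itself.

We call the image \emph{stably convex} if all quadratic maps with coefficients sufficiently close to those of $f$ have convex images. This will be equivalent to the condition
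\begin{equation}
\label{S}
u^T(c\cdot v)\neq0\quad\text{whenever}\quad c\neq0,\ \ c\cdot A\succeq0,\ \ u\neq0,\ \ (c\cdot A)u=0\ .
\end{equation}
The criterion $C_-=\emptyset$ requires the same inequality for at least one null vector $u$ of each singular $c\cdot A\succeq0$. Thus \eqref{S} says that $C_-$ is empty and that these kernels are one-dimensional.

\medskip
\noindent{\bf Proposition 1.} \emph{Let $n\ge3$ and let $f:\R^n\to\R^n$ be a definite quadratic map. Its image is stably convex if and only if \eqref{S} holds. In that case:}
\begin{itemize}
\item[(a)] \emph{$\Sigma=f^{-1}(\partial\F)$ is a connected analytic hypersurface whose complement has two components. Exactly one of them, $U$, contains no critical point of $f$.}
\item[(b)] \emph{$f$ is an analytic diffeomorphism of $U$ onto $\Int\F$ and a homeomorphism of $\overline U=U\cup\Sigma$ onto $\F$.}
\item[(c)] \emph{The inverse $\sigma:\F\to\overline U$ is the only continuous map $\F\to\R^n$ with $f(\sigma(y))=y$ for all $y\in\F$.}
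\end{itemize}

To compare $\sigma(y)$ with the other solutions we introduce the dual pair of cones
\begin{equation}
\K=\{c:\ c\cdot A\succeq0\}\ ,\qquad \mathcal R=\{r:\ c\cdot r\ge0\ \text{ for all } c\in\K\}\ .
\end{equation}

\noindent{\bf Proposition 2.} \emph{Let $f$ be as in Proposition 1, with stably convex image. There is a connected open cone $\mathcal D\subset\R^n$, whose closure contains no pair of opposite non-zero vectors, such that for every $y\in\Int\F$:}
\begin{itemize}
\item[(a)] \emph{the derivative $\sigma'(y)$ maps $\mathcal R\setminus\{0\}$ into $\mathcal D$;}
\item[(b)] \emph{$\sigma(y)-x\in\mathcal D$ whenever $x\neq\sigma(y)$ and $y-f(x)\in\mathcal R$, in particular for every other solution $x$ of $f(x)=y$;}
\item[(c)] \emph{for every other solution $x$, the midpoint $(x+\sigma(y))/2$ lies on $\Sigma$.}
\end{itemize}

\noindent{\it Comment 1.} The characterization of stable convexity by \eqref{S} is a variant of results in \cite{Sheriff,Dball,D,DGVP}, and we prove it for completeness. The new content is the existence, uniqueness and properties of $\sigma$.

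\noindent{\it Comment 2.} The proof combines two observations. Through every critical point outside $\Sigma$ there passes a whole straight line which misses $\Sigma$. On the other hand, $\Sigma$ is asymptotic to a cone over a topological sphere which is disjoint from its antipodal image, so one side of $\Sigma$ contains no straight line at all.

\noindent{\it Comment 3.} Stability cannot be omitted. Without it a convex image may admit no continuous right inverse, or several (section \ref{unstable}). The result is also essentially global. When flat edges are present, \cite{D} shows that the part of $\F$ below the lowest of them is convex. On this part a continuous right inverse need not exist (section \ref{cap}). We do not settle existence for maps with $C_-=\emptyset$ which violate \eqref{S}, or for systems with fewer equations than unknowns.

\medskip
Propositions 1 and 2 are proved in section \ref{proof}. Section \ref{jnr} treats the joint numerical range, section \ref{newton} explains how to calculate $\sigma(y)$, and section \ref{examples} contains the examples.

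\section{Invertibility of $f$ on One Side of $\Sigma$}
\label{proof}

Let $J(x)$ be the Jacobian matrix of $f$, and let $q(w)=(w^TA_iw)_{i=1}^n$. We will repeatedly use
\begin{equation}
\label{taylor}
f(x+tw)=f(x)+tJ(x)w+t^2q(w)\ ,\qquad J(x)^Tc=2\big((c\cdot A)x-c\cdot v\big)\ .
\end{equation}
Note that $q(w)\in\mathcal R$ for all $w$, and $q(w)\neq0$ for $w\ne0$. The map $f$ is proper, because $c_+\cdot f(x)\to\infty$ as $|x|\to\infty$.

From topology we need three standard facts. By the Jordan--Brouwer theorem, the complement of a topologically embedded $S^{k-1}\subset S^k$ has two components, and the embedded sphere is the boundary of each. By invariance of domain, an injective continuous map between manifolds of equal dimension is open. Finally, a proper local homeomorphism of a connected manifold into a simply connected manifold is a homeomorphism onto it.

\subsection{The sphere of null vectors}

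In this subsection only the matrices matter. Suppose that
\begin{equation}
\label{round}
\dim\ker(c\cdot A)\le1\quad\text{for all}\quad c\in\K\setminus\{0\}\ .
\end{equation}
Then the $A_i$ are linearly independent, and $\B=\{c\in\K:\operatorname{tr}(c\cdot A)=1\}$ is a compact convex set of dimension $n-1$. Its relative interior $\B^\circ$ consists of those $c\in\B$ with $c\cdot A\succ0$. Its relative boundary $\partial\B$ is homeomorphic to $S^{n-2}$, which is connected since $n\ge3$.

\medskip
\noindent{\bf Lemma 1.} \emph{Assume \eqref{round}, and let $u:\partial\B\to S^{n-1}$ be a continuous map with $(c\cdot A)u(c)=0$. Put $\Gamma=u(\partial\B)$. Then $S^{n-1}\setminus\Gamma$ has two components $D,D'$, each with boundary $\Gamma$. They can be labelled so that}
\begin{equation}
\label{antipodal}
-\Gamma\subset D'\ ,\qquad \overline D\cap(-\overline D)=\emptyset\ .
\end{equation}

\noindent{\it Proof.} Suppose $u(c)=\pm u(c')$ with $c\neq c'$. Both $c\cdot A$ and $c'\cdot A$ annihilate $u(c)$ and are positive definite on its orthogonal complement. For the largest $s$ such that $(c-sc')\cdot A\succeq0$, the kernel of this matrix has dimension at least two. Distinct points of $\B$ are not collinear, so $c-sc'\ne0$, contradicting \eqref{round}.

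Hence $u$ is an embedding and $\Gamma\cap(-\Gamma)=\emptyset$. The Jordan--Brouwer theorem gives the two components. The connected set $-\Gamma$ lies in one of them, which we call $D'$. Now $\overline D=D\cup\Gamma$ is connected and misses $-\Gamma$, so it lies in $-D$ or in $-D'$. It contains $\Gamma\subset-D'$. Therefore $\overline D\subset-D'$, and $-D'$ is the complement of $-\overline D$. \hfill$\square$

\medskip
This lemma uses the equality of the numbers of equations and unknowns, which is what makes $\Gamma$ a hypersurface in $S^{n-1}$.

\subsection{The two sides of $\Sigma$}
\label{sides}

From now until the end of section \ref{inverse} we assume \eqref{S}. It implies \eqref{round}, since a kernel of dimension at least two contains a non-zero vector orthogonal to $c\cdot v$. For $c\in\partial\B$ let $u(c)$ be the unit null vector of $c\cdot A$ normalized by
\begin{equation}
\label{sign}
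u(c)^T(c\cdot v)>0\ .
\end{equation}
If $c_k\to c$, every limit point of $u(c_k)$ is a unit null vector of $c\cdot A$ whose product with $c\cdot v$ is non-negative. By \eqref{S} it equals $u(c)$. So $u$ is continuous, and Lemma 1 defines $\Gamma$, $D$ and $D'$.

We will not use the known convexity of $\F$. Let $\G$ be its closed convex hull. Since $c\cdot f$ is unbounded below for $c\notin\K$, the set $\G$ is an intersection of half-spaces $c\cdot y\ge\text{const}$ with $c\in\K$. Therefore
\begin{equation}
\label{rec}
\G+\mathcal R\subset\G\ ,\qquad \Int\G+\mathcal R\subset\Int\G\ .
\end{equation}
For the moment define $\Sigma=f^{-1}(\partial\G)$ and $\Omega=\R^n\setminus\Sigma=f^{-1}(\Int\G)$. A point $x$ lies in $\Sigma$ exactly when it minimizes $c\cdot f$ for some $c\neq0$, that is, when $c\cdot A\succeq0$ and $(c\cdot A)x=c\cdot v$. By \eqref{S} the matrix $c\cdot A$ is then non-singular, so the minimizer is unique. Thus
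\begin{equation}
\Sigma=\{x(c):\ c\in\B^\circ\}\ ,\qquad x(c)=(c\cdot A)^{-1}c\cdot v\ ,
\end{equation}
and every point of $f(\Sigma)$ has exactly one pre-image in $\R^n$.

\medskip
\noindent{\bf Lemma 2.} \emph{If $c\in\B^\circ$ and $J(x(c))^Td=0$, then $d$ is a multiple of $c$. The set $\Sigma$ is a closed connected analytic hypersurface, and $\Omega$ has two components, each with boundary $\Sigma$.}

\medskip
\noindent{\it Proof.} The first step follows \cite[Lemma 1]{Dball}. Suppose $d$ is not a multiple of $c$. Since $d\cdot A\neq0$, the line $c+sd$ contains a point $c'\neq0$ with $c'\cdot A$ positive semi-definite and singular. By \eqref{taylor}, $c'\cdot v=(c'\cdot A)x(c)$. This vector is orthogonal to $\ker(c'\cdot A)$, contradicting \eqref{S}.

It follows that $c\mapsto x(c)$ is injective on $\B^\circ$. Its derivative along a non-zero vector $d$ tangent to $\B^\circ$ is
\begin{equation}
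\label{tangent}
-\tfrac12(c\cdot A)^{-1}J(x(c))^Td\neq0\ ,
\end{equation}
so it is an immersion. It is also proper. Indeed, if $c_k\to c\in\partial\B$ and $x(c_k)\to x$, then $(c\cdot A)x=c\cdot v$, which \eqref{S} forbids. Hence $\Sigma$ is a properly embedded open $(n-1)$-cell. Adding the point at infinity turns it into an embedded $S^{n-1}\subset S^n$, and the Jordan--Brouwer theorem applies. \hfill$\square$

\medskip
\noindent{\bf Lemma 3.} \emph{The components $U,U'$ of $\Omega$ can be labelled so that every ray $\{a+t\delta:t\ge0\}$, $|\delta|=1$, contained in $U$ has $\delta\in\overline D$. In particular, $U$ contains no straight line.}

\medskip
\noindent{\it Proof.} We first show that all asymptotic directions of $\Sigma$ belong to $\Gamma$. Let $x_k=x(c_k)$ with $|x_k|\to\infty$ and $x_k/|x_k|\to\delta$. We may assume $c_k\to c\in\B$. We have
\[
(c_k\cdot A)x_k=c_k\cdot v\ ,\qquad x_k^T(c_k\cdot v)=x_k^T(c_k\cdot A)x_k\ge0\ .
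\]
Dividing by $|x_k|$ and passing to the limit gives $(c\cdot A)\delta=0$ and $\delta^T(c\cdot v)\ge0$. So $c\in\partial\B$ and $\delta=u(c)\in\Gamma$.

Any two points of $\R^n\times D'$ are joined by a path $(a_\theta,\delta_\theta)$, $0\le\theta\le1$, in this set. By compactness and the previous paragraph, the connected set
\[
\{a_\theta+t\delta_\theta:\ 0\le\theta\le1,\ t\ge T\}
\]
misses $\Sigma$ when $T$ is large. Therefore all rays with direction in $D'$ eventually stay in one and the same component of $\Omega$. Call it $U'$, and call the other one $U$. A ray contained in $U$ has its direction in $S^{n-1}\setminus D'=\overline D$. A line in $U$ would give two opposite points of $\overline D$, contradicting \eqref{antipodal}. \hfill$\square$

\subsection{Construction and uniqueness of $\sigma$}
\label{inverse}

Let $x\in\Omega$ be a critical point, and let $J(x)w=0$ with $w\neq0$. By \eqref{taylor} and \eqref{rec},
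\begin{equation}
\label{line}
f(x+tw)=f(x)+t^2q(w)\in\Int\G\qquad\text{for all } t\in\R\ .
\end{equation}
That a quadratic map folds such a line onto a ray is well known in power flow analysis, see \cite{MHH}. What matters here is that the entire line lies in $\Omega$, and hence in one component. By Lemma 3 this component is not $U$. So $U$ contains no critical point.

The map $f:\Omega\to\Int\G$ is proper and $U$ is closed in $\Omega$. Hence $f:U\to\Int\G$ is a proper local diffeomorphism into a convex open set. It is therefore a diffeomorphism onto $\Int\G$, and it is analytic in both directions. The set $f(\overline U)$ is closed and contains the non-empty interior of $\G$, so it equals $\G$. In particular $\F=\G$ is convex, and our $\Sigma$ is the one in Proposition 1. Since $f$ is injective on $\Sigma$ and maps it into $\partial\F$, the map $f:\overline U\to\F$ is a proper continuous bijection, hence a homeomorphism. This proves part (b).

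Next we find a critical point in $U'$. Choose $d$ such that $d\cdot A$ is not a multiple of $A_+$. Choose $\lambda$ strictly between the extreme generalized eigenvalues of $d\cdot A$ with respect to $A_+$, and different from all these eigenvalues. For $c=d-\lambda c_+$ the matrix $c\cdot A$ is indefinite and non-singular, and $x=(c\cdot A)^{-1}c\cdot v$ satisfies $J(x)^Tc=0$. By Lemma 2, $x\notin\Sigma$, so $x\in U'$. This completes part (a). Moreover, \eqref{line} shows that $f$ is not injective on $U'$.

Finally, let $\tau:\F\to\R^n$ be any continuous right inverse. The set $\tau(\Int\F)$ is connected, and it is open by invariance of domain. It coincides with $\{x\in\Omega:\tau(f(x))=x\}$, which is closed in $\Omega$. Thus it is a component of $\Omega$ on which $f$ is injective, and it must be $U$. So $\tau=\sigma$ on $\Int\F$, and by continuity on $\F$. This proves part (c).

\subsection{Stable convexity}

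Condition \eqref{S} fails exactly when there are unit vectors $c,u$ with
\begin{equation}
\label{fail}
c\cdot A\succeq0\ ,\qquad (c\cdot A)u=0\ ,\qquad u^T(c\cdot v)=0\ .
\end{equation}
By compactness, the coefficients for which this happens form a closed set. Definiteness is an open condition too. Hence, by section \ref{inverse}, \eqref{S} implies stable convexity.

Conversely, assume \eqref{fail}. We produce a non-convex flat edge of the kind described in \cite[Proposition 5.1]{DGVP}. Replace $A_i$ by $A_i+\epsilon c_i(I-uu^T)$ with a small $\epsilon>0$. The map stays definite, and now $\ker(c\cdot A)=\R u$. So $c\cdot v=(c\cdot A)a$ for some $a$, and the minimizers of $c\cdot f$ form the line $a+\R u$. The corresponding supporting hyperplane meets the image in the curve
\begin{equation}
\label{parabola}
f(a)+tJ(a)u+t^2q(u)\ ,\qquad t\in\R\ .
\end{equation}
Since $n\ge3$, there is a vector $e\perp c$ which is not a multiple of $q(u)\ne0$. Replacing $v_i$ by $v_i+\epsilon'e_iu$ leaves $c\cdot v$ unchanged and adds $-2\epsilon'e$ to $J(a)u$. For all but at most one value of $\epsilon'$, the vectors $J(a)u$ and $q(u)$ are then independent, and \eqref{parabola} is a non-degenerate parabola. So there are maps arbitrarily close to $f$ with non-convex images. The proof of Proposition 1 is complete. \hfill$\square$

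\subsection{Geometry of the distinguished solution}

We now prove Proposition 2 with $\mathcal D=\{t\delta:\ t>0,\ \delta\in D\}$. By Lemma 1 this is a connected open cone whose closure contains no opposite non-zero vectors. Fix $y\in\Int\F$ and put $p=\sigma(y)\in U$.

For (a), let $b\neq0$ satisfy $J(p)b\in\mathcal R$. By \eqref{taylor} and \eqref{rec}, $f(p+tb)\in\Int\F$ for all $t\ge0$. This ray therefore lies in $U$, and $b/|b|\in D\cup\Gamma$ by Lemma 3. If $b=|b|\,u(c)$, then \eqref{taylor} and \eqref{sign} give
\[
c\cdot J(p)b=-2\,b^T(c\cdot v)<0\ ,
\]
which contradicts $J(p)b\in\mathcal R$. So $b\in\mathcal D$. As $\sigma'(y)=J(p)^{-1}$, this is (a).

For (b), put $b=p-x\neq0$. By \eqref{taylor}, $J(p)b=q(b)+(y-f(x))\in\mathcal R$, and the argument just given applies.

For (c), another solution $x$ lies in $U'$. The midpoint $m=(p+x)/2$ satisfies $J(m)(p-x)=f(p)-f(x)=0$. If $m\in\Omega$, then by \eqref{line} the line through $p$ and $x$ lies in $\Omega$. This is impossible, because the line meets both $U$ and $U'$. \hfill$\square$

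\medskip
\noindent{\it Comment 4.} Suppose a vector $\ell\ne0$ satisfies $\ell^Tu\ge0$ on $\Gamma$. The open hemisphere $\ell^T\delta<0$ then misses $\Gamma$, and by \eqref{antipodal} it cannot lie in $D$. Since $D$ is open, $\ell^T\delta>0$ on $D$. Proposition 2(b) now shows that, for $y\in\Int\F$, the point $\sigma(y)$ is the unique maximizer of $\ell^Tx$ over the convex set $\{x:\ y-f(x)\in\mathcal R\}$. We do not know whether such an $\ell$ always exists, and we do not claim that $\mathcal D$ is convex. The proofs above need neither property.

\section{Inverting the Joint Numerical Range Map}
\label{jnr}

For real symmetric $n\times n$ matrices $\mathcal A_1,\dots,\mathcal A_m$, the joint numerical range $\mathcal F(\mathcal A)$ is the image of the map
\begin{equation}
g:S^{n-1}\to\R^m\ ,\qquad g_i(x)=x^T\mathcal A_ix\ .
\end{equation}
For $m<n$ it is convex if the lowest eigenvalue of $c\cdot\mathcal A$ is simple for every $c\neq0$ \cite{GJK,Sheriff}. The critical values of $g$ were recently studied in \cite{UV}. Continuous right inverses were constructed by Lins and Parihar \cite{LP} for the classical numerical range, that is, for two hermitian matrices. We treat the case $m=n-1$, where the sphere and the range have the same dimension.

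\medskip
\noindent{\bf Proposition 3.} \emph{Let $n\ge4$ and $m=n-1$. Suppose that the lowest eigenvalue of $c\cdot\mathcal A$ is simple for all $c\neq0$. Then $g$ has exactly two continuous right inverses $\mathcal F(\mathcal A)\to S^{n-1}$. They differ by a sign, and they are analytic in the interior of $\mathcal F(\mathcal A)$.}

\medskip
\noindent{\it Proof.} The $n$-tuple $A=(\mathcal A_1,\dots,\mathcal A_{n-1},I)$ is definite and satisfies \eqref{round}. The unit null vectors form a double cover of $\partial\B\cong S^{n-2}$. This sphere is simply connected, so there is a continuous choice $u(c)$. Let $\Gamma,D,D'$ be given by Lemma 1, and let $W$ be the convex hull of $\mathcal F(\mathcal A)$. We have $g(x)\in\partial W$ exactly when $x$ is a lowest eigenvector of some $c\cdot\mathcal A$ with $c\ne0$, that is, when $x\in\Gamma\cup(-\Gamma)$. In particular $D$ is a component of $g^{-1}(\Int W)$.

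Suppose $x\in D$ is a critical point of $g$. Then there is a unit vector $w\perp x$ with $x^T\mathcal A_iw=0$ for all $i$. Hence
\[
g(x\cos\theta+w\sin\theta)=g(x)\cos^2\theta+g(w)\sin^2\theta\in\Int W\ ,\qquad|\theta|<\pi/2\ .
\]
This open half-circle lies in $D$, so both $w$ and $-w$ belong to $\overline D$, contradicting \eqref{antipodal}. Thus $g:D\to\Int W$ is a proper local diffeomorphism, and hence an analytic diffeomorphism.

If $u,u'\in\Gamma$ and $g(u)=g(u')$, then $u$ and $u'$ are lowest eigenvectors of the same matrix. So $u'=\pm u$, and $\Gamma\cap(-\Gamma)=\emptyset$ forces $u'=u$. Therefore $g:\overline D\to W$ is a continuous bijection of compact sets. This gives $W=\mathcal F(\mathcal A)$ and the two right inverses $\pm(g|_{\overline D})^{-1}$.

Let $\tau$ be any continuous right inverse. The connected set $\tau(\partial W)$ lies in $\Gamma$ or in $-\Gamma$. Changing the sign of $\tau$ if necessary, assume that it lies in $\Gamma$. Then $\tau(\Int W)=\tau(W)\setminus\Gamma$ is connected, open, and closed in $S^{n-1}\setminus\Gamma$. It misses $-\Gamma\subset D'$, so it equals $D$. Hence $\tau=(g|_{\overline D})^{-1}$. \hfill$\square$

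\medskip
The restriction $n\ge4$ is necessary. For $n=3$ the map $g(x)=(x_1^2-x_2^2,\,2x_1x_2)$ satisfies the eigenvalue hypothesis. A continuous right inverse would give a continuous square root on the unit circle.

\section{Calculating $\sigma(y)$}
\label{newton}

We return to a map $f$ as in Proposition 1, with stably convex image. Consider Newton's method with the step length chosen by line search, as in the optimal multiplier method for power flow \cite{IT}:
\begin{equation}
\label{iter}
x_{k+1}=x_k+t_k\delta_k\ ,\qquad \delta_k=J(x_k)^{-1}\big(y-f(x_k)\big)\ ,
\end{equation}
where $t_k$ minimizes $|f(x_k+t\delta_k)-y|$ over $0\le t\le1$. In general such an iteration can stall at a singular Jacobian or jump between branches. Inside $U$ neither can happen.

\medskip
\noindent{\bf Proposition 4.} \emph{For every $y\in\Int\F$ and every starting point $x_1\in U$, the iteration \eqref{iter} is well defined, stays in $U$, and converges to $\sigma(y)$, eventually at a quadratic rate. If $x_0=A_+^{-1}(c_+\cdot v)$ and $w\ne0$ satisfies $J(x_0)w=0$, then exactly one of the two points $x_0\pm w$ lies in $U$.}

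\medskip
\noindent{\it Proof.} Let $Z$ be the Minkowski sum of the segment $[f(x_1),y]$ and the cone $\mathcal R$. It is closed and convex, and it lies in $\Int\F$ by \eqref{rec}. If $x_k\in U$ and $f(x_k)\in Z$, then
\begin{equation}
\label{step}
f(x_k+t\delta_k)=(1-t)f(x_k)+ty+t^2q(\delta_k)\in Z\ ,\qquad0\le t\le1\ .
\end{equation}
So the step does not meet $\Sigma$, and by induction $x_k\in U$ and $f(x_k)\in Z$ for all $k$.

The residuals $r_k=|f(x_k)-y|$ do not increase. Hence the points $f(x_k)$ stay in a compact subset of $Z$, and the points $x_k=\sigma(f(x_k))$ stay in a compact subset of $U$. There $J^{-1}$ is bounded, so $|q(\delta_k)|\le\kappa r_k^2$ for some $\kappa>0$. The remaining estimate is standard, see \cite{PT}. By \eqref{step},
\[
r_{k+1}\le\min_{0\le t\le1}\big((1-t)r_k+t^2\kappa r_k^2\big)\ .
\]
This gives $r_{k+1}\le r_k-1/(4\kappa)$ if $r_k\ge1/(2\kappa)$, and $r_{k+1}\le\kappa r_k^2\le r_k/2$ otherwise. So $r_k\to0$, eventually quadratically. The same holds for $|x_k-\sigma(y)|$, since $\sigma$ is a diffeomorphism near $y$.

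For the last statement, note that $x_0\in\Sigma$ and $f(x_0+tw)=f(x_0-tw)$. Points of $f(\Sigma)$ have only one pre-image, so this line meets $\Sigma$ only at $x_0$. By \eqref{tangent}, every vector $\xi$ tangent to $\Sigma$ at $x_0$ satisfies $w^TA_+\xi=0$, whereas $w^TA_+w>0$. The line thus crosses $\Sigma$ transversally. Since $x_0$ lies on the boundary of both $U$ and $U'$, the two halves of the line lie in different components. \hfill$\square$

\medskip
Consequently, one of two explicit starting points works for all $y\in\Int\F$ at once. The constant $\kappa$ depends on $f$, $y$ and $x_1$, and we make no claim of polynomial complexity.

\section{Examples and Applications}
\label{examples}

\subsection{DC networks}

Consider a DC network with $n\ge3$ load buses and a slack bus $N=n+1$ with voltage $V_N=1$. Let $y_{ik}\ge0$ be the line conductances. The power injections
\begin{equation}
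P_i=V_i\sum_{k\ne i}y_{ik}(V_i-V_k)\ ,\qquad i=1,\dots,n\ ,
\end{equation}
define a quadratic map of $(V_1,\dots,V_n)$. Assume that the load buses form a connected graph and that at least one of them is joined to the slack bus. The argument of \cite[section 5.1]{D} shows that the map is definite, that every non-zero $c\in\K$ has positive entries, and that every null vector of $c\cdot A$ has non-zero entries of one sign. Since $c\cdot v=\frac12(c_iy_{iN})_{i=1}^n$, condition \eqref{S} holds.

Here $\mathcal R$ contains the non-negative orthant and $\Gamma$ lies in the positive orthant. By Comment 4, applied to each coordinate, so does $\mathcal D$. Proposition 2 then says that $\sigma'(P)$ has positive entries and that $\sigma(P)$ exceeds every other solution at every bus. Thus $\sigma(P)$ is the long-term voltage stable, high-voltage solution of \cite{JDS}. Nothing in this special case is new.

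The class covered by Proposition 1 is much larger. It is a non-empty open subset of the space of quadratic maps, which has dimension $\frac12n(n+1)(n+2)$. DC networks, together with all affine changes of $x$ and $y$, depend on at most $\frac52n(n+1)$ parameters. So for $n\ge4$ almost no map with stably convex image is affinely equivalent to a DC network.

\subsection{A family with no sign pattern}

Let $Q=(\xi^TQ_i\xi)_{i=1}^{n-1}$ be any homogeneous quadratic map of $\R^{n-1}$ to itself such that $|Q(\xi)|\le\kappa|\xi|^2$ with $\kappa<1/\sqrt2$. Put
\begin{equation}
f(t,\xi)=\big(t^2+|\xi|^2-2t,\ \ 2t\xi+Q(\xi)\big)\ .
\end{equation}
For $c=(c_0,d)$ we have
\[
c\cdot A=\begin{pmatrix}c_0&d^T\\ d&c_0I+d\cdot Q\end{pmatrix},\qquad
c\cdot v=\begin{pmatrix}c_0\\0\end{pmatrix},\qquad\|d\cdot Q\|\le\kappa|d|\ .
\]
A non-zero $c\in\K$ has $c_0>0$, so \eqref{S} can fail only at a null vector with $t=0$. Such a vector forces $c_0\le\kappa|d|$. Positivity on the span of $(1,0)$ and $(0,d)$ then gives
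\[
|d|^2\le c_0(c_0+\kappa|d|)\le2\kappa^2|d|^2\ ,
\]
which is impossible. Hence Propositions 1, 2 and 4 apply, whatever the signs of the coefficients of $Q$. By \eqref{sign}, $t>0$ on $\Gamma$, so $\sigma(y)$ is the solution with the largest $t$.

\subsection{Convex images which are not stably convex}
\label{unstable}

Identify $\R^3$ with $\R\times\mathbb C$ and let $f(t,\zeta)=(t^2+|\zeta|^2,\ \zeta^2)$. This map is definite, and its image is the convex cone $\{(y_0,y'):y_0\ge|y'|\}$. Over the circle $y_0=|y'|=1$ the equations read $t=0$, $\zeta^2=y'$. So there is no continuous right inverse. Appending the components $x_4^2,\dots,x_n^2$ gives such an example in every dimension $n\ge3$.

Uniqueness can fail as well, even when $C_-$ is empty. The map $f(x)=(x_1,\dots,x_{n-1},|x|^2)$ has no flat edges, and both half-spaces $\pm x_n\ge0$ are mapped homeomorphically onto its image.

\subsection{An $\R^4\to\R^4$ example with a flat edge}
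\label{cap}

Let $z_{\max}$ be the smallest value of $c_+\cdot y-\min c_+\cdot f$ over all points $y$ of all flat edges. By \cite[Proposition 2]{D}, the part
\[
\F_z=\{y\in\F:\ c_+\cdot y-\min c_+\cdot f\le z\}
\]
is convex for $z\le z_{\max}$. We show that Proposition 1 has no analogue for these sets. For $s,x\in\R^2$ let
\begin{equation}
f(s,x)=\Big(|x|^2+(s_1-1)^2+(s_2-1)^2,\ \ |s|^2,\ \ s_1x_1,\ \ s_2x_2\Big)\ ,
\end{equation}
and take $c_+=(1,0,0,0)$.

For $c=(\mu,\rho-\mu,2d_1,2d_2)$ the matrix $c\cdot A$ splits into two blocks $\left(\begin{smallmatrix}\rho&d_i\\d_i&\mu\end{smallmatrix}\right)$ acting on $(s_i,x_i)$. The vector $c\cdot v$ equals $(\mu,0)$ in each block. If $\mu>0$ and a block is singular, its null vector $(\mu,-d_i)$ is not orthogonal to $c\cdot v$. If $\mu=0$, positive semi-definiteness forces $d=0$. Hence $C_-$ consists of the single vector $(0,1,0,0)$. Its flat edge is the image of the plane $s=0$, and therefore $z_{\max}=2$.

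Fix $1<z<2$, and suppose that $\tau=(s,x)$ is a continuous right inverse on the convex set $\F_z$. For $0<|\epsilon|\le1/4$ consider the points
\[
(\eta,1,\epsilon,\epsilon)\ ,\qquad 1/2\le\eta\le z\ .
\]
They belong to $\F_z$. Indeed, take $s=(\cos\theta,\sin\theta)$ and $x_i=\epsilon/s_i$. Then $f_1$ equals $4\epsilon^2+3-2\sqrt2<1/2$ at $\theta=\pi/4$ and tends to infinity as $\theta\to0^+$.

Along this segment the components $s_i$ of $\tau$ do not vanish, because $s_ix_i=\epsilon$. At $\eta=1/2$ they are positive, because $(s_i-1)^2\le1/2$. So they are positive at $\eta=z$, and there $x_1$ and $x_2$ have the sign of $\epsilon$. Now let $\epsilon\to0$ from both sides. By continuity, the value of $\tau$ at $(z,1,0,0)\in\F_z$ has $x=0$, $s_1,s_2\ge0$ and $|s|=1$. But then
\[
z=f_1(s,0)=3-2(s_1+s_2)\le1\ ,
\]
a contradiction. Thus $\F_z$ is convex and meets no flat edge, yet no solution can be followed continuously over it.

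\end{document}
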